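# An order-optimal deterministic trust region method for Lipschitz equations with a local error bound and a Hölder directional expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang proved that a trust region method for a smooth system $F(x)=0$ converges with order $2\gamma<2$ under a local error bound. We give a deterministic trust region method that uses only values of a locally Lipschitz map $F:R^n\to R^m$. If the error bound holds near a cluster point, the iterates converge to a solution $x^*$. Suppose also that $F(x^*+h)=F'(x^*;h)+O(\|h\|^{1+\nu})$ for some $\nu>0$, where the directional derivative may be nonlinear. Then, as $\varepsilon\to0$, accuracy $\varepsilon$ costs at most $(4(n+1)+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations. For $n\ge2$, no deterministic method can replace $4(n+1)$ by a constant below $(n-1)/2$ on this class, even if it uses derivatives. The same method is Q-superlinear if $F$ is merely directionally differentiable at $x^*$, and Q-quadratic under the smoothness assumption of Zhang and Wang.

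**Key words:** Nonsmooth equations, Trust region method, Local error bound, Superlinear convergence, Evaluation complexity

## 1 Introduction

This paper is concerned with the system

$$F(x)=0, \tag{1.1}$$

in which $F:R^n\to R^m$ is locally Lipschitz and the solution set $X^*$ is nonempty. These two hypotheses are always in force. Norms are Euclidean, $B(x,b)$ is a closed ball, and $F'(x;h)=\lim_{s\downarrow0}(F(x+sh)-F(x))/s$. Solutions need not be isolated. In place of nonsingularity we use the following condition.

**Definition 1.1.** *The local error bound holds at $\bar x\in X^*$ if there are $b,c>0$ such that*

$$c\cdot dist(x,X^*)\le\|F(x)\|\qquad\forall x\in B(\bar x,b). \tag{1.2}$$

For smooth $F$, Yamashita and Fukushima [16] obtained quadratic convergence of the Levenberg–Marquardt method under (1.2). Zhang and Wang [17] then studied a trust region method with radius proportional to $\|F(x_k)\|^\gamma$, where $1/2<\gamma<1$. Their Theorem 3.1 assumes that the iterates converge to a solution $x^*$ at which the local error bound holds, and that

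$$\|F(x)-F(y)-F'(y)(x-y)\|\le c_1\|x-y\|^2\qquad\text{for all }x,y\text{ near }x^*. \tag{1.3}$$

It concludes that $dist(x_{k+1},X^*)=O(dist(x_k,X^*)^{2\gamma})$.

This line of work was continued in [7], and led to a quadratically convergent trust region method [9] and to multistep methods of higher order [8]. Hölder error bounds are treated in [1]. Lee and Wright [11] obtain superlinear convergence for a class of generalized equations whose Jacobian is only uniformly continuous.

For nonsmooth $F$, Newton's method can fail [10]. The usual remedy is to assume semismoothness or a similar approximation property, as in the semismooth Newton method [15], the secant methods of [14] and the LP-Newton method [6]. The closest work to ours is that of Charisopoulos and Davis [4]. They assume the error bound together with an estimate $\|F(x)+A(y-x)\|=O(\|y-x\|^{1+\nu})$ for all nearby points $x$, nearby solutions $y$ and Clarke Jacobians $A$ at $x$. They reach accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations.

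All these results need linearizations near the solution to be accurate. We keep only what (1.3) says at the single point $y=x^*$, and we allow the derivative there to be nonlinear:

$$F(x^*+h)=F'(x^*;h)+O(\|h\|^{1+\nu})\qquad\text{for some }\nu>0. \tag{1.4}$$

Condition (1.4) does not imply semismoothness (Example 5.1). We determine the asymptotic deterministic complexity of (1.1) under (1.2) and (1.4), including its dependence on $n$, up to an absolute factor.

* **Upper bound.** Suppose that (1.2) holds at a cluster point of our method and (1.4) at its limit. Then iteration $k$ reduces the error at least by a factor $k^{-1/4+o(1)}$. Accuracy $\varepsilon$ costs at most $(4(n+1)+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ values of $F$. The method is given no constant of the problem.
* **Lower bound.** For $n\ge2$, no deterministic method has a leading constant below $(n-1)/2$ on this class, whatever local information about $F$ it uses. In particular, no such method guarantees an R-order greater than one.

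Under the error bound, our method remains Q-superlinear if (1.4) is weakened to directional differentiability at $x^*$. It is Q-quadratic under (1.3). Quadratic rates for smooth systems are known, and we include this case to show that nothing in [17, Theorem 3.1] is lost. The results are asymptotic for fixed $F$. The lower-order terms are very large, and we make no claim of practical efficiency.

Several ingredients are borrowed. A radius tied to the residual comes from [17], and the regularized step from [9, 16]. Fast steps are coupled with a linearly convergent fallback in [4]. Direct search and the repair of models after failed steps are standard in derivative-free optimization [5]. That a Lipschitz function is almost affine near the midpoint of a segment of almost maximal slope is an argument of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3]. We also use barycentric spanners [2], McShane's extension formula [12] and resisting oracles [13]. To our knowledge, the two bounds above are new. They rest on a rule by which failed steps steepen such segments, and on a volume argument.

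Section 2 states the algorithm and proves its convergence. Section 3 establishes the rates, and Section 4 the lower bound. Section 5 contains examples, and Section 6 concludes.

## 2 Algorithm model and global convergence

Write $r_k=\|F(x_k)\|$. For an integer $p\ge1$ let $D_p=\{v\in p^{-1}Z^n:\|v\|\le1\}$. This grid has at most $(3p)^n$ points and contains $0$ and the coordinate vectors $e_i$. Every point of $B(0,1)$ is within $\sqrt n/p$ of it.

**Halving steps.** A *halving step* from $x$ evaluates $F$ at the points $x+p\|F(x)\|v$, $v\in D_{p^2}$, for $p=1,2,\dots$. It moves to the first point whose residual norm is at most $\|F(x)\|/2$.

**Probes.** Given an integer *level* $\lambda\ge1$ and a base iterate $x_l$, put

$$\delta=4^{-\lambda},\qquad G(u)=F(x_l+\sqrt{r_l}\,u)/\sqrt{r_l}. \tag{2.1}$$

There is one *probe* for each ordered pair $(u_0^-,u_0^+)$ of distinct points of $D_\lambda$. Its fixed data are:

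* the direction $\xi=(u_0^+-u_0^-)/\|u_0^+-u_0^-\|$;
* a unit vector $y\in R^m$ with $y^T(G(u_0^+)-G(u_0^-))=\|G(u_0^+)-G(u_0^-)\|$;
* the functions $g(u)=y^TG(u)$ and $\tilde g(u)=g(u)+\lambda\xi^Tu$.

The *slope* of an oriented segment $[u,u']$ is $(\tilde g(u')-\tilde g(u))/\|u'-u\|$. The probe also has a current segment $[u^-,u^+]$, initially $[u_0^-,u_0^+]$, whose slope we call $\Lambda$. Write $u^\pm=w\pm t\zeta$ with $t>0$ and $\|\zeta\|=1$, and set

$$\rho=\delta t,\qquad a=\Lambda\zeta-\lambda\xi,\qquad \bar g=\tfrac12\big(g(u^-)+g(u^+)\big). \tag{2.2}$$

For $\|v\|\le2^\lambda$, the probe *passes the test at $v$* if both $[u^-,w+\rho v]$ and $[w+\rho v,u^+]$ have slope at most $\Lambda+\delta^2$. Otherwise it is *refined*: the one of these two segments with the larger slope becomes its current segment. A test costs one value of $F$.

To *update the probes with* a finite set $V$, we sweep each probe through the tests at all $v\in D_\lambda\cup V$ with $\|v\|\le2^\lambda$. The sweep restarts after each refinement, until one sweep is passed in full. To *initialize* the probes, we create them and update them with $V=\emptyset$.

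**Subproblems.** Let $J_k$ be the matrix with columns $(F(x_k+r_ke_i)-F(x_k))/r_k$. The first subproblem is

$$\min\ \|F(x_k)+J_kd\|^2+r_k^2\|d\|^2\qquad\text{s.t. }\|d\|\le\Delta_k. \tag{2.3}$$

For the second, choose among the vectors $a$ of all probes a basis $\{a_i\}_{i\in I}$ of their span that has maximal volume. Then $|I|\le n$. By Cramer's rule, the vector $a$ of every probe is a combination of this basis with coefficients in $[-1,1]$. For $i\in I$ put

$$s_i=\Delta_k/\rho_i,\qquad \beta_i=y_i^TF(x_k+s_iw_i)-s_i\bar g_i .$$

The number $\beta_i$ serves as an estimate of $a_i^T(x_k-x^*)$, where $x^*$ is the unknown limit. The second subproblem is therefore

$$\min\ \sum_{i\in I}(\beta_i+a_i^Td)^2\qquad\text{s.t. }\|d\|\le\Delta_k. \tag{2.4}$$

Any minimizer may be used. Finally, define

$$\eta(\lambda)=\min\{\tfrac14,\lambda^32^{-\lambda}\},\qquad M_\lambda=\lambda^{2n+1}16^\lambda,\qquad T_j=j^{5n+2}16^j .$$

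**Algorithm 2.1.** (Stop as soon as an evaluated point solves (1.1).)

Step 0. Choose $x_0\in R^n$. Set $k:=0$ and $j:=0$.

Step 1. Set $j:=j+1$ and $\lambda:=j$. Initialize the probes with base $x_k$. The next $T_j$ iterations form *epoch* $j$.

Step 2. Set $\lambda_k=\lambda$ and $\Delta_k=\lambda r_k$. Set $\eta_k=4^{-j}$ if $k$ is the last iteration of the epoch, and $\eta_k=\eta(\lambda)$ otherwise. Call $d$ *acceptable* if $\|F(x_k+d)\|\le\eta_kr_k$.

Step 3. If (2.3) has not yet produced an unacceptable step in this epoch, solve it for $d_k$. If this step is acceptable, set $x_{k+1}=x_k+d_k$ and go to Step 6.

Step 4. Solve (2.4) for $d_k$. If $d_k$ is acceptable, set $x_{k+1}=x_k+d_k$ and go to Step 6.

Step 5. Iteration $k$ is a *failure*. Take halving steps from $x_k$ until reaching a point $x_{k+1}$ with $r_{k+1}\le4^{-j}r_k$. Put

$$v_k=(x_k-x_{k+1})/\Delta_k,\qquad h_k=v_k+d_k/\Delta_k,$$

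and update the probes with $V=\{v_k\}\cup\{2^ih_k:i=-1,0,\dots,\lambda\}$. If this is the $M_\lambda$-th failure since the last initialization, $\lambda>1$, and $k$ is not the last iteration of the epoch, set $\lambda:=\lambda-1$ and initialize the probes with base $x_{k+1}$.

Step 6. Set $k:=k+1$. Go to Step 1 if the epoch is over, and to Step 2 otherwise.

The iterations between two consecutive initializations form a *phase*. Within a phase, $\lambda$ and $G$ are fixed.

**Lemma 2.1.** *Let $G$ be $L$-Lipschitz on $B(0,3)$. Throughout the phase, the points $w+\rho v$ with $\|v\|\le2^\lambda$ lie in $B(0,3)$. Each probe is refined at most $L16^\lambda$ times, and*

$$\rho\ge\rho_\lambda:=\frac{\delta}{2\lambda}\,4^{-L16^\lambda}.$$

*If $\lambda\ge L$ and a probe passes the test at $v$, then*

$$|g(w+\rho v)-\bar g-\rho a^Tv|\le\rho\delta\,(2+\lambda\|v\|^2). \tag{2.5}$$

*Proof.* Let $u=w+\rho v$. Since $\delta\|v\|\le1/2$, we have $\|u-w\|\le t/2$, and the segments $[u^-,u]$ and $[u,u^+]$ have half-length between $t/4$ and $3t/4$. Hence $\max\|u^\pm\|+2t$, which is initially at most $3$, never increases. This proves the first claim.

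The slope $\Lambda$ is initially at least $\lambda$, never exceeds $\lambda+L$, and gains more than $\delta^2$ at each refinement. This bounds the number of refinements. Initially $t\ge1/(2\lambda)$, so the bound on $\rho$ follows.

Passing the test means that

$$\tilde g(u^+)-(\Lambda+\delta^2)\|u^+-u\|\le\tilde g(u)\le\tilde g(u^-)+(\Lambda+\delta^2)\|u-u^-\|.$$

Here $\tilde g(u^\pm)=\bar g+\lambda\xi^Tw\pm\Lambda t$, and

$$\|u-u^\mp\|=t\|\zeta\pm\delta v\|\le\min\{2t,\ t\pm\rho\zeta^Tv+\tfrac12\rho\delta\|v\|^2\}.$$

Substitution bounds the left side of (2.5) by $2\delta^2t+\frac12\Lambda\rho\delta\|v\|^2$. Since $\Lambda\le2\lambda$, (2.5) follows. □

**Lemma 2.2.** *Every iteration uses finitely many evaluations, and*

$$r_{k+1}\le\eta(\lambda_k)r_k,\qquad \Delta_{k+1}\le2\eta(\lambda_k)\Delta_k\le\tfrac12\Delta_k. \tag{2.6}$$

*Proof.* Updates terminate by Lemma 2.1, because $F$ is Lipschitz on bounded sets. Halving steps terminate because their grids come arbitrarily close to any fixed solution.

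The first inequality follows from $4^{-j}\le4^{-\lambda_k}\le\eta(\lambda_k)$. Within an epoch $\lambda_{k+1}\le\lambda_k$, which gives the bound on $\Delta_{k+1}$. At the end of epoch $j$,

$$\Delta_{k+1}\le(j+1)4^{-j}r_k\le(\lambda_k+1)4^{-\lambda_k}r_k\le2\eta(\lambda_k)\Delta_k.\qquad\square$$

From now on we suppose that the algorithm does not stop.

**Assumption 2.1.** The local error bound (1.2) holds at $\bar x\in X^*$. Either $\bar x$ is a cluster point of $\{x_k\}$, or $x_0$ is sufficiently close to $\bar x$.

Let $L\ge1$ be a Lipschitz constant of $F$ on $B(\bar x,b)$, and put $P=\lceil\max\{1/c,\,2L\sqrt n\}\rceil$.

**Theorem 2.1.** *For every $x_0$ we have $r_k\le4^{-k}r_0$. Under Assumption 2.1, $\{x_k\}$ converges to some $x^*\in X^*\cap B(\bar x,b/2)$, and there is $k_0$ such that for all $k\ge k_0$:*

*(i) $x_k\in B(\bar x,b/2)$ and $\|x_k-x^*\|\le4P\Delta_k$;*

*(ii) if iteration $k$ is a failure, each of its halving steps ends with $p\le P$, and $\|x_{k+1}-x_k\|\le2Pr_k$.*

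*Proof.* The first claim follows from (2.6).

Let $x\in B(\bar x,b/2)$ satisfy $0<P\|F(x)\|\le b/2$. By (1.2), a solution lies within $P\|F(x)\|$ of $x$. For $p=P$, some trial point of the halving step is within $\sqrt n\|F(x)\|/P$ of this solution. Both points lie in $B(\bar x,b)$, so the trial point has residual norm at most $\|F(x)\|/2$. Thus the halving step ends with $p\le P$ and has length at most $P\|F(x)\|$.

Since $\Delta_k\to0$ and $\Delta_0=r_0$, Assumption 2.1 provides an index $k=k_0$ with

$$\|x_k-\bar x\|+4P\Delta_k\le b/2. \tag{2.7}$$

Suppose that (2.7) holds at $k$. By the preceding paragraph and induction, successive halving steps from $x_k$ stay in $B(\bar x,b/2)$ and have total length at most $2Pr_k$. Hence $\|x_{k+1}-x_k\|\le2P\Delta_k$, whether or not $k$ is a failure. By (2.6), inequality (2.7) holds at $k+1$. Summing the step lengths proves convergence and (i). □

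**Remark.** The property $r_k\to0$ from an arbitrary starting point is due only to the exhaustive nature of the halving step. The substance of the next section is that these steps eventually account for a vanishing share of the work.

## 3 Superlinear convergence

**Assumption 3.1.** Assumption 2.1 holds, and $H(h)=F'(x^*;h)$ exists for every $h\in R^n$, where $x^*=\lim x_k$.

The map $H$ is positively homogeneous and $L$-Lipschitz. For small $s$, the maps $u\mapsto F(x^*+su)/s$ are $L$-Lipschitz on $B(0,3)$, so they converge to $H$ uniformly there. Thus

$$\omega(t):=\sup\{\|F(x^*+su)/s-H(u)\|:\ 0<s\le t,\ \|u\|\le3\}\to0\qquad(t\downarrow0).$$

Under (1.4), $\omega(t)=O(t^\nu)$.

Let $\mathcal N=\{h:H(u+h)=H(u)\ \forall u\}$. This is an additive group that is invariant under positive scaling, hence a subspace. The function

$$\phi(v)=\max\{\|H(u+sv)-H(u)\|:\ \|u\|\le\tfrac12,\ 0\le s\le\tfrac12\}$$

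is continuous, and by homogeneity it is positive outside $\mathcal N$. So there is $\kappa>0$ with $\phi(v)\ge\kappa$ for all unit vectors $v\in\mathcal N^\perp$.

In Lemmas 3.1 and 3.2, $C$ denotes constants that depend only on $n,L,P$. The words "$\lambda$ large" refer to a threshold that depends only on $n,L,P,\kappa$.

Put $\tau_\lambda=\delta\rho_\lambda$. We call a phase of level $\lambda$ with base $x_l$ *accurate* if $l\ge k_0$, $3\sqrt{r_l}\le b/2$, and

$$\omega(\sqrt{r_l})+4PL\lambda\sqrt{r_l}\le\tau_\lambda. \tag{3.1}$$

In an accurate phase, $G$ is $L$-Lipschitz on $B(0,3)$, and Theorem 2.1(i) gives

$$\|G(u)-H(u)\|\le\tau_\lambda\qquad(\|u\|\le3). \tag{3.2}$$

Moreover, (3.1) implies $\Delta_k\le\Delta_k/\rho\le\lambda r_l/\rho_\lambda\le\sqrt{r_l}$ for every probe and every iteration $k$ of the phase. Therefore

$$\omega(\Delta_k)\le\tau_\lambda,\qquad\omega(s_i)\le\tau_\lambda\quad(i\in I). \tag{3.3}$$

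The first lemma shows that the probes detect every direction in which $H$ varies, however they have been refined.

**Lemma 3.1.** *In an accurate phase with $\lambda$ large, the following hold after every update.*

*(i) Every probe satisfies $\|a\|\le C$ and $|g(w+\rho v)-\bar g-\rho a^Tv|\le C\rho/\lambda$ for all $\|v\|\le1$.*

*(ii) For each $v\in\mathcal N^\perp$, some probe satisfies $a^Tv\ge\kappa\|v\|$.*

*Proof.* (i) Inequality (2.5) holds on $D_\lambda$. Applying it at $0$ and at $e_i$ gives $|a^Te_i|\le L+2\delta(2+\lambda)$, so $\|a\|\le C$. For a general $v\in B(0,1)$, apply (2.5) at a grid point within $\sqrt n/\lambda$ of $v$ and use the Lipschitz continuity of $g$.

(ii) The initial slope of a probe is $\lambda+\alpha$, where $\alpha=\|G(u_0^+)-G(u_0^-)\|/\|u_0^+-u_0^-\|$. Slopes only increase, so

$$\|a\|^2+2\lambda a^T\xi+\lambda^2=\Lambda^2\ge\lambda^2+2\lambda\alpha .$$

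With (i), this yields

$$a^T(u_0^+-u_0^-)\ge\|G(u_0^+)-G(u_0^-)\|-C/\lambda. \tag{3.4}$$

Let $v\in\mathcal N^\perp$ be a unit vector, and let $u,s$ attain $\phi(v)$. Choose $u_0^-,u_0^+\in D_\lambda$ within $\sqrt n/\lambda$ of $u$ and $u+sv$, respectively. By (3.2), $\|G(u_0^+)-G(u_0^-)\|\ge\kappa-C/\lambda>0$. The two points are therefore distinct and define a probe. For this probe, (3.4) gives $s\,a^Tv\ge\kappa-C/\lambda\ge\kappa/2$. Since $0<s\le1/2$, the claim follows. □

The approximation in Lemma 3.1(i) is coarse. Making it accurate to order $\delta$ by a grid would take about $\delta^{-n}$ tests. The next lemma shows that it is enough to test the few vectors supplied by failures. This keeps the exponent in the rate independent of $n$.

**Lemma 3.2.** *In an accurate phase with $\lambda$ large, every failure that is not the last iteration of its epoch causes a refinement. Consequently, such a phase lasts until the end of its epoch.*

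*Proof.* Suppose that such a failure $k$ causes no refinement. Then all probes, as they stood in Step 4, pass the tests of Step 5.

Put $z=(x_{k+1}-x^*)/\Delta_k$. Since $\Delta_{k+1}\le\delta\Delta_k$, Theorem 2.1 gives

$$\|v_k\|\le2P/\lambda,\qquad\|z\|\le4P\delta.$$

For $\lambda$ large both norms are at most $1/2$, and $\|h_k\|\le2$.

We first show that every $a^Th_k$ is small. For $i\in I$,

$$x_k+s_iw_i=x^*+s_i\big(w_i+\rho_i(v_k+z)\big).$$

By (3.2) and (3.3), the number $y_i^TF(x_k+s_iw_i)/s_i$ differs from $g_i(w_i+\rho_iv_k)$ by at most $2\tau_\lambda+L\rho_i\|z\|\le C\rho_i\delta$. Together with (2.5) at $v_k$, this shows that the errors $E_i=\beta_i/\Delta_k-a_i^Tv_k$ satisfy $|E_i|\le C\lambda\delta$.

The step $-\Delta_kv_k$ is feasible in (2.4). Comparing it with $d_k$ gives

$$\sum_{i\in I}(E_i+a_i^Th_k)^2\le\sum_{i\in I}E_i^2 .$$

Hence $|a_i^Th_k|\le C\lambda\delta$ for $i\in I$. By the choice of the basis,

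$$|a^Th_k|\le C\lambda\delta\qquad\text{for every probe}. \tag{3.5}$$

Let $h^\perp$ be the orthogonal projection of $h_k$ onto $\mathcal N^\perp$. We claim that

$$\|h^\perp\|\le\lambda2^{-\lambda}. \tag{3.6}$$

If not, let $R$ be the power of two with $1/2<R\|h^\perp\|\le1$. Then $1/2\le R<2^\lambda/\lambda$ and $\|Rh_k\|\le2^{\lambda+1}/\lambda\le2^\lambda$, so $Rh_k$ was tested in Step 5. By (2.5) and (3.5), every probe satisfies

$$|g(w+\rho Rh_k)-\bar g|\le\rho\,\big(CR\lambda\delta+2\delta+4\lambda\delta R^2\big)\le C\rho/\lambda .$$

Since $h_k-h^\perp\in\mathcal N$, inequality (3.2) gives

$$|g(w+\rho Rh_k)-g(w+\rho Rh^\perp)|\le2\tau_\lambda\le2\rho\delta .$$

Now Lemma 3.1(i), applied at $Rh^\perp$, yields $|a^TRh^\perp|\le C/\lambda$ for every probe. By Lemma 3.1(ii), some probe has $a^TRh^\perp\ge\kappa/2$. For $\lambda$ large this is a contradiction, and (3.6) is proved.

We have $x_k+d_k=x^*+\Delta_k(h_k+z)$ and $H(h_k)=H(h^\perp)$. By (3.3) and (3.6),

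$$\|F(x_k+d_k)\|\le\Delta_k\big(L\|h^\perp\|+L\|z\|+\tau_\lambda\big)\le C\lambda^22^{-\lambda}r_k\le\eta(\lambda)r_k$$

for $\lambda$ large. So $d_k$ was acceptable, contrary to assumption.

Finally, by Lemma 2.1 the phase has at most $(3\lambda)^{2n}L16^\lambda$ refinements. This is less than $M_\lambda$ for $\lambda$ large, so Step 5 never lowers the level in this phase. □

Let $N(\varepsilon)$ be the total number of values of $F$ used until an iterate satisfies $\|x_k-x^*\|\le\varepsilon$.

**Theorem 3.1.** *Let $F$ be locally Lipschitz and let Assumption 3.1 hold.*

*(a) The sequences $\|x_k-x^*\|$ and $dist(x_k,X^*)$ converge to zero Q-superlinearly. The first $k$ iterations use at most $(n+1+o(1))k$ values of $F$.*

*(b) If (1.4) holds, then*

$$\|x_{k+1}-x^*\|\le k^{-1/4+o(1)}\|x_k-x^*\|,$$

*the same estimate holds for $dist(x_k,X^*)$, and*

$$N(\varepsilon)\le\big(4(n+1)+o(1)\big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0). \tag{3.7}$$

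*(c) If (1.3) holds, then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$ and $dist(x_{k+1},X^*)=O(dist(x_k,X^*)^2)$.*

*Proof.* (a) Fix a large $\lambda$. Since $r_l\to0$, every sufficiently late phase of level $\lambda$ is accurate. Epoch $j$ starts at level $j$ and descends one level at a time. By Lemma 3.2, the level never falls below $\lambda$ in a sufficiently late epoch. Hence $\lambda_k\to\infty$.

For $k\ge k_0$ we have $c\cdot dist(x_k,X^*)\le r_k\le L\cdot dist(x_k,X^*)$. With (2.6) and Theorem 2.1(i), this gives

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le8PL\,\lambda_k\eta(\lambda_k),\qquad\frac{dist(x_{k+1},X^*)}{dist(x_k,X^*)}\le\frac Lc\,\eta(\lambda_k). \tag{3.8}$$

Both bounds tend to zero.

We now count evaluations. Steps 3 and 4 each use at most $n+1$ values, and both subproblems are solved in at most one iteration per epoch.

Consider a phase of level $\lambda$ in a late epoch $j$. Since $\lambda>1$, it has at most $M_\lambda$ failures. Each failure needs at most $2j$ halving steps, whose cost is bounded by Theorem 2.1(ii). By Lemma 2.1, the phase has at most $(3\lambda)^{2n}(M_\lambda+1+L16^\lambda)$ sweeps, each of at most $(3\lambda)^n+\lambda+3$ tests. Creating the probes takes at most $(3\lambda)^n$ values.

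Summing over $\lambda\le j$, we find that epoch $j$ uses $O(j^{5n+1}16^j)$ values beyond $n+1$ per iteration. The same bound holds for epochs $1,\dots,j$ together. If iteration $k$ lies in epoch $j$, then $k\ge T_{j-1}$, so this excess is $O(k/j)=o(k)$.

(b) We may take $\nu\le1$. The first phase of epoch $j$ has level $j$ and base index $l\ge T_{j-1}$. The left side of (3.1) is therefore $O(j\,2^{-\nu T_{j-1}})$, whereas $\log(1/\tau_j)=O(16^j)=o(T_{j-1})$. So this phase is accurate for large $j$, and by Lemma 3.2, $\lambda_k=j$ throughout the epoch.

In epoch $j$ we have $T_{j-1}\le k\le jT_j$. Hence $2^j=k^{1/4+o(1)}$ and $\lambda_k\eta(\lambda_k)=k^{-1/4+o(1)}$. The contraction estimates now follow from (3.8). Multiplying them gives

$$\log(1/\|x_k-x^*\|)\ge(\tfrac14-o(1))\,k\log k .$$

Thus $(4+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ iterations suffice, and (3.7) follows from (a).

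(c) We follow the argument of [16]. By (1.3), $\|J_k-F'(x_k)\|=O(r_k)$. Let $\hat x_k$ be a solution nearest to $x_k$. Then $\|\hat x_k-x_k\|\le r_k/c\le\Delta_k$ for large $k$, and the objective of (2.3) is $O(r_k^4)$ at $\hat x_k-x_k$. So the minimizer $d$ of (2.3) satisfies

$$\|d\|=O(r_k),\qquad\|F(x_k)+J_kd\|=O(r_k^2),$$

and (1.3) gives $\|F(x_k+d)\|=O(r_k^2)$.

In epoch $j$ we have $\eta_k\ge4^{-j}$ and $r_k\le4^{-T_{j-1}}r_0$. Therefore every step of every late epoch is accepted in Step 3. It follows that $r_{k+1}=O(r_k^2)$ and $\|x_k-x^*\|\le\sum_{i\ge k}\|d_i\|=O(r_k)$. Since $r_k\le L\cdot dist(x_k,X^*)$, both claims follow. □

## 4 A lower bound for deterministic methods

A *deterministic local method* is a rule that selects points $z_1,z_2,\dots$, where $z_N$ depends only on the earlier points and on the germs of $F$ at those points. It may thus use values, derivatives of any order, directional derivatives and Clarke Jacobians. Its iterates are counted among the $z_N$, and a method that stops is regarded as repeating its last point.

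**Theorem 4.1.** *Let $n\ge2$, $m\ge1$ and $0<\chi<(n-1)/2$. For every deterministic local method there is a globally Lipschitz $F:R^n\to R^m$ with a unique zero $x^*$ such that (1.2) holds on all of $R^n$, (1.4) holds with $\nu=1$, no $z_N$ equals $x^*$, and*

$$\|z_N-x^*\|\ge N^{-N/\chi}\qquad\text{for all large }N.$$

*The Lipschitz constant and the constants in (1.2) and (1.4) are absolute. In particular, the method needs at least $(\chi-o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations to come within $\varepsilon$ of $x^*$.*

*Proof.* It suffices to treat $m=1$, since zero components can be appended.

*A function that hides derivatives.* Enumerate the positive rationals as $q_1,q_2,\dots$. Let $O$ be the union of the open intervals with center $q_i$ and length $2^{-i}\min\{q_i^2,q_i\}/4$. If the $i$-th interval meets $(0,s)$, then $q_i\le2s$. So $O\cap(0,s)$ has measure at most $\min\{s^2,s/2\}$. Let $\psi(s)$ be the measure of $(0,s)\setminus O$. Then $\psi$ is $1$-Lipschitz, is constant near each positive rational, and satisfies

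$$\psi(s)\ge s/2,\qquad|\psi(s)-s|\le s^2. \tag{4.1}$$

We shall answer the query $z_N$ with the germ of the constant $\psi(f_N)$, where $f_N>0$ is rational.

*The invariants.* Choose $\sigma\in(0,1)$ with $(n-1-\sigma)/(2+\sigma)>\chi$. Let $\epsilon_N$ be proportional to $N^{-1-\sigma}$ with $\sum_N\epsilon_N=1$, and put $\mu_N=\epsilon_1+\dots+\epsilon_N$. For a candidate zero $x$, let

$$u_i(x)=\log\big(f_i/\|z_i-x\|\big),$$

and let $\vartheta_{ij}(x)\in[0,\pi]$ be the angle between $z_i-x$ and $z_j-x$. We construct the answers together with nested compact sets $S_N$ and nonincreasing numbers $R_N>0$ such that

$$\operatorname{diam}S_N\le R_N\le dist(z_N,S_N), \tag{4.2}$$

$$|u_i(x)-u_j(x)|\le\mu_N\vartheta_{ij}(x)\qquad(x\in S_N,\ i,j\le N), \tag{4.3}$$

$$\frac{\operatorname{vol}S_N}{R_N^{1+\sigma}}\ge\frac{c_0}{N^{2+\sigma}}\cdot\frac{\operatorname{vol}S_{N-1}}{R_{N-1}^{1+\sigma}}\qquad(N\ge2). \tag{4.4}$$

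Here $c_0\in(0,1]$ and the constants $C$ below depend only on $n$ and $\sigma$.

Start with $f_1=R_1=1$ and a closed ball $S_1$ of diameter $1$ at distance $1$ from $z_1$. If $z_N$ repeats an earlier query, repeat the answer and keep $S_N=S_{N-1}$ and $R_N=R_{N-1}$. Otherwise we shrink $S_{N-1}$ in three stages.

*First stage: the nearest direction.* There are an index $i<N$ and a Borel set $S'\subset S_{N-1}\setminus\{z_N\}$ with $\operatorname{vol}S'\ge\operatorname{vol}S_{N-1}/N$, on which $\vartheta_{iN}=\min_{j<N}\vartheta_{jN}$. Let $\ell$ be the line through $z_i$ and $z_N$. It has volume zero, since $n\ge2$.

*Second stage: a cube away from $\ell$.* Put $t_q=2^{-q}R_{N-1}$ for $q=0,1,\dots$, and for each $q$ fix a tiling of $R^n$ by closed cubes of diameter $t_q$. For $x\in S'\setminus\ell$, take the least $q$ with $dist(x,\ell)\ge2t_q$, and select a cube of the $q$-th tiling that contains $x$. This cube has distance at least $t_q$ from $\ell$.

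At most $C2^q$ cubes of the $q$-th tiling are selected. For $q=0$ this follows from $\operatorname{diam}S'\le t_0$. For $q\ge1$ the selected cubes lie in a cylinder about $\ell$ of radius $5t_q$ and length $3R_{N-1}$. Since $\sum_q2^q\,2^{-q(1+\sigma)}<\infty$, some selected cube $Q$, of diameter $R_N:=t_q$, satisfies

$$\operatorname{vol}(S'\cap Q)\ge C^{-1}(R_N/R_{N-1})^{1+\sigma}\operatorname{vol}S'. \tag{4.5}$$

Let $\vartheta=\vartheta_{iN}$ and $U(x)=\log(\|z_N-x\|/\|z_i-x\|)$. For $x\notin\ell$, the gradients of these functions lie, by symmetry, in the plane through $x$ and $\ell$. Identify that plane with the complex plane. Then $U$ and $\pm\vartheta$ are the real and imaginary parts of $\log\frac{z_N-x}{z_i-x}$. Therefore, on $Q$,

$$\|\nabla U\|=\|\nabla\vartheta\|=\frac{\|z_N-z_i\|}{\|z_N-x\|\,\|z_i-x\|}=\frac{\sin\vartheta}{dist(x,\ell)}\le\frac{\vartheta}{R_N}.$$

Put $\vartheta_0=\min_Q\vartheta>0$. Integration along segments shows that $\vartheta\le3\vartheta_0$ on $Q$, and that $U$ varies by at most $3\vartheta_0$ there.

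*Third stage: the answer.* For $x\in S'\cap Q$ define

$$\hat u(x)=\min_{j<N}\{u_j(x)+\mu_{N-1}\vartheta_{jN}(x)\}.$$

By (4.3) at stage $N-1$ and the triangle inequality for angles,

$$|\hat u(x)-u_j(x)|\le\mu_{N-1}\vartheta_{jN}(x)\qquad(j<N). \tag{4.6}$$

Consequently the function

$$W(x)=\hat u(x)+\log\|z_N-x\|=\big(\hat u(x)-u_i(x)\big)+\log f_i+U(x)$$

maps $S'\cap Q$ into an interval of length $9\vartheta_0$. Divide this interval into $\lceil9/\epsilon_N\rceil$ equal parts. One part has a preimage $S''$ with $\operatorname{vol}S''\ge(\epsilon_N/10)\operatorname{vol}(S'\cap Q)$. Choose a rational $f_N$ whose logarithm lies in that part, and let $S_N$ be the closure of $S''$.

For $x\in S''$ and $j<N$,

$$|u_N(x)-\hat u(x)|=|\log f_N-W(x)|\le\epsilon_N\vartheta_0\le\epsilon_N\vartheta_{jN}(x).$$

With (4.6) and continuity, this proves (4.3). Property (4.2) holds because $S_N\subset Q$ and $z_N\in\ell$. The three volume estimates give (4.4).

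*The function $F$.* Take $x^*\in\bigcap_NS_N$. By (4.3), the assignment $(z_i-x^*)/\|z_i-x^*\|\mapsto u_i(x^*)$ is well defined and $1$-Lipschitz for the angular metric. It extends to a $1$-Lipschitz function on the unit sphere by McShane's formula

$$\varphi(\theta)=\inf_i\{u_i(x^*)+\angle(\theta,z_i-x^*)\}.$$

Since $|u_1(x^*)|\le\log2$, we have $|\varphi|\le\pi+\log2<4$. Define $H(0)=0$ and

$$H(h)=\|h\|\,e^{\varphi(h/\|h\|)},\qquad F(x)=\psi\big(H(x-x^*)\big).$$

Then $H$ is positively homogeneous and $\sqrt2e^4$-Lipschitz. By (4.1),

$$F(x^*+h)\ge\tfrac12e^{-4}\|h\|,\qquad|F(x^*+h)-H(h)|\le e^8\|h\|^2 .$$

Also $H(z_N-x^*)=f_N$ is a positive rational, so $F$ equals $\psi(f_N)$ on a neighborhood of $z_N$. Hence the method, applied to $F$, generates exactly the points $z_N$.

Finally, $\operatorname{vol}S_N\le R_N^n$, so (4.4) gives

$$R_N^{\,n-1-\sigma}\ge c_0^N\,(N!)^{-2-\sigma}\operatorname{vol}S_1 .$$

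By the choice of $\sigma$, we have $R_N\ge N^{-N/\chi}$ for large $N$. By (4.2), $\|z_N-x^*\|\ge R_N>0$ for every $N$. □

**Remark.** Theorem 3.1(b) applies to these functions from every starting point. The leading constants $4(n+1)$ and $(n-1)/2$ differ by a factor of at most $24$. Neither depends on $m$, $L$, $c$ or $\nu$.

## 5 Examples

We report no numerical experiments. The following examples describe the scope of the assumptions.

**Example 5.1** (no solution is isolated or semismooth). Let $f(u)=|u|+2u^2\sin(1/|u|)$ with $f(0)=0$, and let $F(s,t)=f(t-s^2)$. This function is locally Lipschitz. Since $\sin z/z\ge-1/4$, we have $f(u)\ge|u|/2$. So $X^*$ is the parabola $t=s^2$, and (1.2) holds everywhere with $c=1/2$. At each solution $x^*=(s,s^2)$,

$$F(x^*+h)=|h_2-2sh_1|+O(\|h\|^2),$$

so (1.4) holds. However, for $h=(0,u)$ with $u>0$,

$$F(x^*+h)-F'(x^*+h)h=2u\cos(1/u)+O(u^2),$$

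which is not $o(u)$. Thus $F$ is neither differentiable nor semismooth at any solution. The hypothesis (1.3) of [17] and the Clarke Jacobian estimate of [4] both fail, while Theorem 3.1(b) applies near every solution.

**Example 5.2** (an initial cost exponential in $n$ is unavoidable). For $\|x^*\|\le1$ let

$$F(x)=\min\{1+\|x\|,\ 9\|x-x^*\|\}.$$

This function is $9$-Lipschitz and satisfies (1.4), and (1.2) holds everywhere with $c=1$. Outside $B(x^*,1/4)$ it equals $1+\|x\|$. Fewer than $4^n$ balls of radius $1/4$ cannot cover $B(0,1)$. So for each deterministic local method there is an $x^*$ for which the method needs at least $4^n$ evaluations to find a residual below $1$.

**Example 5.3** (directional differentiability cannot simply be omitted). This is the classical bisection adversary. Let $n=m=1$, and start with $F(x)=x$ for $|x|\ge1$ and the undetermined interval $[-1,1]$.

Suppose that the current interval has midpoint $w$ and length $t$, with end values $-t/2$ and $t/2$. If the next query is at least $w$, pass to the interval $[w-t/4,w-t/8]$. Otherwise pass to $[w+t/8,w+t/4]$. Assign the end values $-t/16$ and $t/16$, and interpolate linearly on the two discarded pieces.

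All slopes lie in $[7/10,7/4]$, so the limit function is Lipschitz and satisfies (1.2). Yet $|z_N-x^*|\ge8^{-N}$ for all $N$. Lipschitz continuity and the error bound alone therefore guarantee no deterministic superlinear rate in the number of evaluations.

## 6 Conclusion

Under the local error bound, the smoothness hypothesis in the theorem of Zhang and Wang can be replaced by Lipschitz continuity and a directional expansion at the limit point, provided that the trust region model is changed. When the remainder is of Hölder type and $n\ge2$, the worst-case asymptotic cost of deterministic local methods is $n\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations, up to an absolute factor. Algorithm 2.1 attains this order with function values alone, and it is Q-quadratic under the original smoothness hypothesis. We have not determined the exact leading constant, and our lower bound does not cover randomized methods.
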